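# Output Tracking With Sparse Inputs: One Spare Actuator Suffices, and Whether It Is Needed Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited network may allow only $s$ of the $m$ actuators of a discrete-time linear system to be active at each step. We ask how large $s$ must be for this restriction to be invisible at the output. Let $r$ be the normal rank of the transfer matrix, which is at most the number of regulated outputs. First, we show that the least sparsity at which every fully actuated output can be reproduced causally, with bounded internal signals, is $r$ or $r+1$. An explicit periodic linear filter achieves $r+1$. Next, for nonresonant periodic trajectories known in advance and $r<s<m$, we bound the energy cost of sparsity by a factor that depends only on $m$, $r$ and $s$. The factor is close to $m/s$ when $s\gg r$. Finally, we prove that no algorithm can decide whether $r$ or $r+1$ is the answer, even for stable systems of a fixed dimension with identity input matrix and one output. For such systems with Gaussian process noise, consider the least steady-state output mean squared error over stabilizing controllers that observe the state. It has a closed form when two actuators may be active. When only one may be active, no algorithm can approximate it within any fixed factor.

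## I. Introduction

When a controller reaches its actuators through a shared channel, it can save bandwidth by keeping most entries of each input vector at zero. Much is known about what such inputs can reach. There are tests for sparse controllability [2] and conditions for sparse output controllability [3]. Stabilization with few active actuators is treated in [4], [5], and schedules that approximate the Gramian under an average budget are constructed in [6]. See [7] for a survey.

Kondapi, Sriram, Joseph and Murthy [1] studied performance under a budget of $s$ actuators at every step. For an input matrix of full row rank, they constructed controllable schedules of minimum length. They observed numerically that the control energy grows roughly by the factor $m/s$. They also bounded the state mean squared error (MSE) of a sparse tracking controller, noting that sparse inputs may reach a target without being able to remain there.

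Their work raises two questions. How many active actuators make sparse tracking exactly as good as full actuation? With fewer actuators, can the best possible tracking error be computed? We answer both for a regulated output $z=Cx$.

Our positive answer combines two known ideas. One is dynamic control allocation, which adds signals that the output cannot see [8]. The other is stabilization by a periodic sequence of single actuators [4], [5]. The opposite inversion problem, recovering a sparse input from the output, is studied in [9].

On the negative side, choosing a smallest fixed set of actuators is NP-hard [10]. Undecidability is known for the lower spectral radius of general matrix sets [11] and for stabilizability of general switched systems [12]. It is also known for reachability with inputs in a finite union of affine subspaces [13]. These results do not cover one output and one active actuator. In that case the scheduler switches among matrices that differ in a single column, and nothing restricts the order in which it uses them.

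The contributions are as follows.

- We show that the least sparsity that reproduces full actuation is $r$ or $r+1$, whatever the numbers of states and actuators. (See Section III.)
- For $r<s<m$, we bound the energy needed to track nonresonant periodic outputs known in advance. The bound does not depend on the dynamics. (See Section IV.)
- We prove that choosing between $r$ and $r+1$ is undecidable, and that the optimal output MSE with one active actuator cannot be approximated. Both results hold under the rank and sparse controllability assumptions of [1]. (See Section V.)

**Notation:** A vector is $s$-sparse if it has at most $s$ nonzero entries. Subscripts that are sets select entries or submatrices. The $j$th unit vector is $\mathbf e_j$, the adjugate is $\operatorname{adj}$, and $\preceq$ is the positive semidefinite order. A matrix is stable if its spectral radius is below one. The degree of a rational function is the degree of its numerator minus that of its denominator.

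## II. Sparse Emulation Problem

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+v(k),\qquad z(k)=Cx(k), \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, regulated output $z\in\mathbb R^p$ and disturbance $v$. Let $G(q)=C(qI-A)^{-1}B$, and let $r\le p$ be its rank over the rational functions. We assume $r\ge1$.

If $u$ is replaced by $\tilde u$, the state changes by $e$, where
$$e(k+1)=Ae(k)+B\big(\tilde u(k)-u(k)\big),\qquad e(0)=0. \tag{2}$$
This holds for every initial state and disturbance.

**Definition 1.** An *$s$-sparse emulator* is a causal map $u\mapsto\tilde u$, possibly nonlinear and time-varying, such that:

1. every $\tilde u(k)$ is $s$-sparse;
2. $Ce(k)=0$ for all $k$;
3. $e$ and $\tilde u$ are bounded whenever $u$ is bounded.

We write $s^*$ for the least $s$ for which an emulator exists.

The third condition is the difficult one. A suitable fixed set of $r$ actuators reproduces the output, but it may have unstable zeros even when the full system has none.

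## III. Emulation Algorithm With One Spare Actuator

Choose $r$ rows $\mathcal I$ and $r$ columns $\mathcal S$ with $\det G_{\mathcal I,\mathcal S}\ne0$, and put
$$Q=G_{\mathcal I,\mathcal S}^{-1}G_{\mathcal I,\mathcal S^c}.$$
The rows in $\mathcal I$ span all rows of $G$, so $G_{\mathcal S^c}=G_{\mathcal S}Q$.

We can make $Q$ proper. If an entry of $Q$ has positive degree, exchange the two corresponding columns. By Cramer's rule, this raises the degree of $\det G_{\mathcal I,\mathcal S}$. Every nonzero minor of $G$ is proper and equals a polynomial divided by $\det(qI-A)$, so its degree lies in $[-n,0]$. Hence at most $n$ exchanges are needed.

For any signal $d(k)\in\mathbb R^{m-r}$, the causal correction
$$\tilde u_{\mathcal S}=u_{\mathcal S}-Qd,\qquad \tilde u_{\mathcal S^c}=u_{\mathcal S^c}+d \tag{3}$$
gives $Ce\equiv0$. Let $\zeta$ consist of $e$ and the state of a minimal realization of $Q$. On its reachable subspace, it obeys a controllable system
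$$\zeta(k+1)=\hat A\zeta(k)+\hat Bd(k),\qquad\zeta(0)=0. \tag{4}$$
Taking $d=-u_{\mathcal S^c}$ switches off every actuator outside $\mathcal S$. We use one more actuator to keep $\zeta$ bounded.

**Algorithm 1: Sparse emulator**

1. Compute $\mathcal S$, $Q$, $\hat A$ and $\hat B$ as above.
2. Find indices $j_i$ and row vectors $\phi_i$, $0\le i<2n$, such that the inputs $d(i)=\mathbf e_{j_i}\phi_i\zeta_0$ steer (4) from any state $\zeta_0$ to zero in $2n$ steps. Appendix A constructs them.
3. At time $k$, let $i=k\bmod 2n$ and set $d(k)=\mathbf e_{j_i}\phi_i\,\zeta(k-i)-u_{\mathcal S^c}(k)$.
4. Apply the input $\tilde u(k)$ given by (3).

If $r=m$, we simply take $\tilde u=u$.

**Theorem 1.** *For every system (1),*
$$r\le s^*\le r+1.$$
*Algorithm 1 is an $(r+1)$-sparse emulator. Its signals $e(k)$ and $\tilde u(k)$ are linear functions of the last $4n$ values of $u$, with coefficients of period $2n$.*

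*Proof:* See Appendix A.

No rank, stability or minimum phase assumption is needed. In particular, two active actuators suffice for any system with one output. The gain of the emulator depends on the system and may be large. We next show that energy can be bounded uniformly when the trajectory is known in advance.

## IV. Control Energy for Periodic Tracking

Let $v=0$, and fix a period $K$ that is *nonresonant*, meaning that $I-A^K$ is invertible. Each $K$-periodic input then determines a unique $K$-periodic state and output. Its energy is $E(u)=\sum_{k=0}^{K-1}\|u(k)\|^2$.

A schedule is a list $\mathcal S=(\mathcal S_0,\dots,\mathcal S_{K-1})$ of actuator sets. Let $E_{\mathcal S}(u)$ be the least energy of a $K$-periodic input that has these supports and gives the same periodic output as $u$.

**Theorem 2.** *Let $r<s<m$ and let $K$ be nonresonant. For every probability distribution on $K$-periodic inputs with finite mean energy, there is a single schedule with $|\mathcal S_k|=s$ such that $E_{\mathcal S}$ is finite everywhere and*
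$$\mathbb E\,E_{\mathcal S}(u)\le\kappa\,\mathbb E\,E(u),\qquad \kappa=\frac{m-r-1}{s-r-1+\frac1{s+1}}. \tag{5}$$

*Proof:* See Appendix B.

A point mass gives the bound for any single trajectory. For $s\gg r$ we have $\kappa\approx m/s$, the trend observed in [1] for state transfer. No bound below $m/s$ is possible, as $m$ identical actuators show.

The static analogue of (5) is the volume sampling bound $(m-r+1)/(s-r+1)$ of [14]. Theorem 2 allows arbitrary dynamics and enforces the budget at every step. It is an existence result, and its proof adapts the barrier method of [15].

## V. Noisy Systems With and Without the Spare Actuator

Let $x(0)=0$, and let the $v(k)$ be independent with law $\mathcal N(0,\Sigma)$. A controller may use the entire state history and its own randomness to choose both the support and the values of $u(k)$. It is *stabilizing* if the state and the input have bounded second moments. For a target $x_f$, define
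$$J_s=\inf\ \limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|z(k)-Cx_f\|^2,$$
where the infimum is over stabilizing controllers with $s$-sparse inputs.

**Corollary 1.** *If $s\ge r+1$, then $J_s=J_m$. If also $\operatorname{rank}B=n$, then $J_s=\operatorname{Tr}(C\Sigma C^{\mathsf T})$.*

*Proof:* Take any stabilizing fully actuated controller and pass its commands through Algorithm 1. Feed it the actual state minus the known signal $e$. By (2), it sees exactly the trajectory of the fully actuated loop, and the output is unchanged. Theorem 1 bounds the second moments of $e$ and $\tilde u$. This proves the first claim.

Since $v(k)$ is independent of $x(k)$ and $u(k)$, we have $J_m\ge\operatorname{Tr}(C\Sigma C^{\mathsf T})$. If $\operatorname{rank}B=n$, the minimum-norm solution of $Bu(k)=x_f-Ax(k)$ attains this value. ∎

The same argument applies to a controller that uses noisy linear measurements, because the effect of $e$ on them can be subtracted.

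Now remove the spare actuator. Given $f_1,\dots,f_m\in\mathbb Q^N$, consider a system with state $(x_0,\bar x)$, where $\bar x=(x_1,\dots,x_N)^{\mathsf T}$:
$$\begin{aligned}
x_0(k+1)&=x_1(k)+\textstyle\sum_j u_j(k)+v_0(k),\\
\bar x(k+1)&=(x_2(k),\dots,x_N(k),0)^{\mathsf T}-\textstyle\sum_jf_ju_j(k)+\bar v(k).
\end{aligned}\tag{6}$$
Suppose only actuator $j_k$ is active at time $k$. Let $\epsilon(k)=x_1(k)+u_{j_k}(k)$ be the predicted value of $x_0(k+1)$. Then
$$\bar x(k+1)=F_{j_k}^{\mathsf T}\bar x(k)-f_{j_k}\epsilon(k)+\bar v(k), \tag{7}$$
where $F_j$ has first row $f_j^{\mathsf T}$, ones on the subdiagonal, and zeros elsewhere. This is the companion matrix of the recurrence rule
$$y(k)=\sum_{i=1}^Nf_{j,i}\,y(k-i). \tag{8}$$
Thus cancelling the predicted value of $x_0$ leaves a switched system of transposed companion matrices. For example, if $N=1$, $f_1=2$ and $f_2=3$, it is unstable under every schedule.

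We show that such systems can encode the Post correspondence problem (PCP). An instance is a list of pairs $(a_\sigma,b_\sigma)$ of words over $\{1,2\}$. A solution is a nonempty index word $\sigma_1\cdots\sigma_l$ with $a_{\sigma_1}\cdots a_{\sigma_l}=b_{\sigma_1}\cdots b_{\sigma_l}$. The existence of a solution is undecidable for lists of seven pairs [16].

**Proposition 1.** *Let $N=800$, $m=1208$ and $L=420N^2-1$. From a PCP instance with seven pairs and an integer $\lambda_0\ge2$, one can compute an integer $\lambda\ge\lambda_0$ and vectors $f_1,\dots,f_m\in\mathbb Q^N$ that affinely span $\mathbb R^N$ and have the following properties.*

*(a) If the instance has a solution, some product of the matrices $F_j$ is stable.*

*(b) If it has none, there is $c>0$ such that the following holds. Start from $y(k)=\lambda^{Lk}$ for $k\le0$, and apply the rules (8) in any order. Then, for all $k\ge1$,*
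$$c\,\lambda^{2k}\le y(k)\le\lambda^Ly(k-1).$$

*Proof:* See Appendix C.

In particular, it is undecidable whether a finite set of rational companion matrices has a stable product. The large gap between (a) and (b) also lets us handle controllers that choose the actuator after seeing the noise. This gives the main result.

**Theorem 3.** *Consider systems (1) with rational data, $n=m=1208$, $B=I$, one output, a stable matrix $A$ of rank $n-1$, $\Sigma\succ0$ and $x_f=0$. For every rational $\Omega>1$, no algorithm can distinguish between the following two cases, even when promised that one of them holds:*

*(a) $s^*=1$ and $J_1=J_m=1$, and this value is attained by a periodic schedule with linear feedback;*

*(b) $s^*=2$, $J_m=1$ and $J_1\ge\Omega$.*

*Proof:* See Appendix D.

For these systems, [1, Theorem 1] transfers any state to any other in $n$ noiseless steps with one active actuator, and Corollary 1 gives $J_2$ explicitly. Nevertheless, $J_1$ cannot be approximated within any fixed factor. Case (a) uses a periodic schedule and case (b) covers all stabilizing controllers, so the same conclusion holds if schedules must be chosen offline.

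The undecidability of $s^*$ extends to every $r$. Append $r-1$ decoupled scalar systems $x(k+1)=x(k)/2+u(k)$ and make their states outputs. An emulator must copy their inputs, so constant nonzero commands occupy $r-1$ actuators at all times. This raises both $s^*$ and the normal rank by exactly $r-1$.

## VI. Conclusion

The number of active actuators needed to reproduce full actuation at the output is the normal rank or one more. With the extra actuator, an explicit filter converts any controller to a sparse one. For nonresonant periodic tracking, the energy overhead is then bounded independently of the dynamics. Whether the extra actuator can be removed is undecidable, and without it the optimal output MSE cannot be approximated.

Theorem 3 concerns an output cost with a stability requirement and no input penalty. It makes no claim about the full-state MSE bounded in [1]. An efficient construction of the schedule in Theorem 2 is left open.

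## Appendix A: Proof of Theorem 1

**Lower bound.** The inverse of $G_{\mathcal I,\mathcal S}$ becomes proper after a finite delay. Hence the zero-state outputs over $T$ steps form a subspace of dimension at least $rT-O(1)$. The outputs of $s$-sparse inputs lie in a finite union of subspaces of dimension at most $sT$. If $s<r$ and $T$ is large, this union cannot cover that subspace.

**Dimension of (4).** Each minor of $Q$ is, up to sign, an $r\times r$ minor of $G$ divided by $\det G_{\mathcal I,\mathcal S}$. All minors of $Q$ therefore have the common denominator $\det(qI-A)\det G_{\mathcal I,\mathcal S}$, a polynomial of degree at most $n$. So $Q$ has McMillan degree at most $n$, and (4) has dimension at most $2n$.

**Step 2 of the algorithm.** Split (4) into an invertible part $(A_1,B_1)$ of dimension $n_1$ and a nilpotent part. Let $b_j$ be the $j$th column of $B_1$. Let $\mathcal K_j$ be the $A_1$-invariant subspace generated by $b_1,\dots,b_j$, and put $d_j=\dim\mathcal K_j-\dim\mathcal K_{j-1}$. Controllability gives $\sum_jd_j=n_1$.

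On $\mathcal K_j/\mathcal K_{j-1}$, the map $A_1$ is invertible and $b_j$ is cyclic. Thus $A_1^tb_j,\dots,A_1^{t+d_j-1}b_j$ form a basis of this quotient for every $t\ge0$.

Use each input $j$ in turn for $d_j$ consecutive steps. The resulting reachability matrix for the invertible part is nonsingular. So amplitudes linear in $\zeta_0$ bring that part to zero in $n_1$ steps. Zero inputs for the remaining $2n-n_1$ steps clear the nilpotent part.

**Correctness.** By (3), $Ce\equiv0$. Step 3 makes $\tilde u_{\mathcal S^c}(k)$ a multiple of $\mathbf e_{j_i}$, so $\tilde u(k)$ is $(r+1)$-sparse. By linearity, the feedback applied during one period cancels the value of $\zeta$ at the start of that period. The value of $\zeta$ at the end of a period therefore depends only on $u$ during that period. Hence $e(k)$ and $\tilde u(k)$ depend only on $u$ in the current and preceding periods. ∎

## Appendix B: Proof of Theorem 2

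We use two standard facts.

First, call a polynomial *real stable* if it has real coefficients and no zero with all variables in the open upper half-plane. We also admit the zero polynomial. The polynomial $\det(\sum_iw_iM_i)$ is real stable when all $M_i\succeq0$. Differentiation and substitution of real values preserve this property [17].

Second, let $X$ be a sum of independent Bernoulli variables and let $k\ge0$ be an integer. If $\mathbb EX<k+1/(k+2)$, then $\Pr(X=k)\ge\Pr(X=k+1)$ [18].

**Reduction.** The map from one period of the input to one period of the output is block circulant. Its Fourier blocks are values of $G$, so its rank is at most $rK$. If this rank is zero, there is nothing to prove. Otherwise, let $V=[V_0\ \cdots\ V_{K-1}]$ have orthonormal rows that span its row space, and set $M_k=V_kV_k^{\mathsf T}$. The projector $V^{\mathsf T}V$ commutes with cyclic time shifts. Therefore
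$$\sum_kM_k=I,\qquad \operatorname{Tr}M_k\le r.$$

Let $W_k=(V_k)_{\mathcal S_k}(V_k)_{\mathcal S_k}^{\mathsf T}$ and $W=\sum_kW_k$. If $W$ is nonsingular, then $E_{\mathcal S}(u)=(Vu)^{\mathsf T}W^{-1}Vu$. Also, $\|Vu\|^2\le E(u)$.

Choose the $\mathcal S_k$ independently and uniformly among sets of size $s$. Let $\theta=1/\kappa\in(0,1)$ and
$$Y_t=\sum_{k<t}W_k+\theta\sum_{k\ge t}M_k.$$
We prove by induction that
$$\mathbb E\det Y_t>0,\qquad \mathbb E\operatorname{adj}Y_t\preceq\kappa\,(\mathbb E\det Y_t)\,I. \tag{9}$$
This suffices. Let $Z$ be the second moment matrix of $Vu$, and take the trace of (9) against $Z$ at $t=K$. Since $\operatorname{adj}W\succeq0$, some nonsingular $W$ satisfies $\operatorname{Tr}(ZW^{-1})\le\kappa\operatorname{Tr}Z$.

**Induction.** Statement (9) holds for $Y_0=\theta I$. For a polynomial $h$ of degree at most $m$, define
$$\mathcal Lh=\binom ms^{-1}[x^s]\,(1+x)^m\,h\!\Big(\frac{x}{1+x}\Big),$$
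where $[x^s]$ extracts a coefficient. Then $\mathcal L(w^j)$ is the probability that a random $s$-set contains $j$ given elements. By the Cauchy–Binet formula, applying $\mathcal L$ to a determinant containing $wM_k$ replaces that term by $W_k$ and takes the expectation. The operator $\mathcal L$ preserves real stability in the remaining variables, because $x/(1+x)$ preserves the upper half-plane.

Assume (9) at $t$ and fix a vector $b$. By the above,
$$\mathbb E\det\big(Y_t+(w-\theta)M_t+\tau bb^{\mathsf T}\big)=h(w)+\tau g(w)$$
is real stable with nonnegative coefficients. So $h$ is a positive multiple of $\prod_{i=1}^d(w+a_i)$, with $d\le m$ and $a_i\ge0$.

The function $g/h$ has nonpositive imaginary part on the upper half-plane and is nonnegative for $w>0$. Its partial fraction expansion therefore gives
$$g=c_0h+\sum_{i=1}^dc_ih_i,\qquad h_i=\frac h{w+a_i},\quad c_i\ge0. \tag{10}$$
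The induction hypothesis gives
$$\sum_{i=1}^d\frac\theta{\theta+a_i}=\frac{\theta h'(\theta)}{h(\theta)}\le\operatorname{Tr}M_t\le r. \tag{11}$$

Let $X$ be a sum of $m$ independent Bernoulli variables with means
$$\pi_i=\theta+(1-\theta)\frac{\theta}{\theta+a_i}\quad(i\le d),\qquad \pi_i=\theta\quad(i>d).$$
Substituting $x=\theta\xi/(1-\theta)$ in the definition of $\mathcal L$ yields
$$\frac{\mathcal Lh}{h(\theta)}=\frac{\Pr(X=s)}{\binom ms\theta^s(1-\theta)^{m-s}}.$$
This is positive, since all $\pi_i>0$ and, by (11), at most $r$ of them equal one. The same formula holds for $h_i$, with $\pi_i$ lowered to $\theta$.

Let $X'$ be $X$ without its $i$th term, where $i\le d$. By (11),
$$\mathbb EX'<(m-1)\theta+(1-\theta)r=s-1+\frac1{s+1}.$$
Hence $\Pr(X'=s-1)\ge\Pr(X'=s)$, and lowering $\pi_i$ cannot increase $\Pr(X=s)$. That is, $\mathcal Lh_i/\mathcal Lh\le h_i(\theta)/h(\theta)$. By (10),
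$$\frac{b^{\mathsf T}(\mathbb E\operatorname{adj}Y_{t+1})b}{\mathbb E\det Y_{t+1}}=\frac{\mathcal Lg}{\mathcal Lh}\le\frac{g(\theta)}{h(\theta)}\le\kappa\|b\|^2 .$$
This proves (9) at $t+1$. ∎

## Appendix C: Proof of Proposition 1

We first build rules under which $y$ can stop growing only after a PCP solution has been verified. The computation is stored in small deviations of $y$, and any departure from the intended order of rules leaves a positive error. We rescale the rules at the end. The arithmetic encoding of the PCP goes back to [19], and the use of zero-sum vectors to obtain positive weights goes back to [20].

### 1. Encoding and constants

For an index word $w$, let $\alpha$ and $\alpha'$ be the integers whose base-3 digits are the two concatenations defined by $w$. Let $\chi(w)\in\mathbb Z^7$ list $1,\alpha,\alpha',\alpha^2,\alpha\alpha',\alpha'^2$, followed by minus the sum of these six numbers.

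Appending an index changes $\alpha$ and $\alpha'$ by integer affine maps. So there are integer matrices $M^\sigma$ and an integer row vector $\ell$ with
$$\chi(w\sigma)=M^\sigma\chi(w),\qquad \sum_i\chi_i(w)=0,\qquad \ell\chi(w)=(\alpha-\alpha')^2 .$$
The empty word has $\chi(\varnothing)=(1,0,0,0,0,0,-1)^{\mathsf T}$. For nonempty $w$, the integer $\ell\chi(w)$ is zero if $w$ is a solution and is at least one otherwise.

Let the integer $\mu\ge1$ bound the absolute entries of $\ell$ and of all $M^\sigma$. Choose an integer $\lambda\ge\lambda_0$ large enough, and set
$$\gamma=\frac1{20N\mu},\qquad H=\lambda^{L+1}\ge\frac{36}{\gamma^2},\qquad \theta=H^{-N-2},\qquad\eta=\theta^{14}.$$
For a sequence $y$, define the linear forms
$$\beta(k)=Hy(k-1)-y(k),\qquad \xi(k)=y(k)-(1+\eta)y(k-1).$$

### 2. The rules

There are three simple kinds of rule:

- *Blank:* $y(k)=Hy(k-1)$.
- *Hold:* $y(k)=y(k-1)+\frac H3\big(y(k-1)-y(k-2)\big)$.
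- *Fillers:* $y(k)=\frac H3y(k-1)+y(k-i)$, for $1\le i\le N$.

The blank and the fillers already affinely span $\mathbb R^N$.

The remaining rules are *checking rules*. Introduce 56 symbols $(\sigma,i)$ with $0\le\sigma\le7$ and $1\le i\le7$. Give them distinct *gaps* from $\{1,\dots,56\}$, with gap 56 for the *start symbol* $(0,1)$. Add a *test symbol* $\star$ with gap zero.

A *round* is a list $(\sigma,1)\cdots(\sigma,7)$. A *context* is a list of one of the following forms:

- (I) $(0,1)\cdots(0,i)$;
- (II) $(\sigma',1)\cdots(\sigma',7)\,(\sigma,1)\cdots(\sigma,i)$, with $\sigma'\ge0$ and $\sigma\ge1$;
- (III) $(\sigma',1)\cdots(\sigma',7)\,\star$, with $\sigma'\ge1$.

There are $7+392+7=406$ contexts. Each defines one checking rule, whose *symbol* is the last symbol of the context. In total there are $2+800+406=1208$ rules. Rules of type (III) are called *tests*.

The *layout* of a list replaces each symbol of gap $g$ by $g$ *blank slots* followed by one *data slot*. When a checking rule is used at time $k$, place the layout of its context on consecutive times ending at $k$. It occupies at most $14\cdot57<N$ slots. Summing over the slots before $k$, put
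$$R(k)=\sum_{\text{blank slots }k'}P_{k'}\beta(k')+\sum_{\text{data slots }k'}P_{k'}\xi(k')+\varphi\, y(k-1).$$
A test sets $y(k)=y(k-1)+R(k)$. Every other checking rule sets $y(k)=(1+\eta)y(k-1)+R(k)$, so that $\xi(k)=R(k)$.

All weights $P_{k'}$ equal $\gamma$, except at the data slots of the initial round in types (II) and (III). The weight at $(\sigma',j)$ is
$$\gamma\Big(3\mu+M^\sigma_{ij}-\gamma\sum_{i'<i}M^\sigma_{i'j}\Big)\ \text{ in (II)},\qquad \gamma(3\mu+\ell_j)\ \text{ in (III)}. \tag{12}$$
All weights lie in $[\gamma,5\gamma\mu]$, so their sum is at most $1/4$.

The constant $\varphi$ is zero in types (II) and (III). To define it in type (I), run the layout of $(0,1)\cdots(0,7)$ with the corresponding rules. Let $\bar y$ be the value just before the first data slot. Choose the seven constants successively so that the $i$th data slot has $\xi=\frac\eta2\bar y\,\chi_i(\varnothing)$. Every later value in this run is $\bar y$ times a fixed rational number that is at least one. So the constants are well defined and satisfy $|\varphi|\le\frac\eta2(1+\gamma)\le\eta$.

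### 3. Matched rules and chains

Consider any sequence of rules. Start from $y(k)=H^k$ for $k\le0$, and regard these times as blanks. A use of a checking rule is *matched* if all its blank slots hold blanks and all its earlier data slots hold checking rules.

A matched rule other than the start rule has a *predecessor*, namely the rule in its previous data slot. This is the most recent nonblank rule. We record two properties.

*(P1) If the predecessor is also matched, its symbol is the second-to-last symbol of the context.* Indeed, a matched start rule follows at least 56 consecutive blanks. Any other matched rule follows exactly as many as its gap. Thus the preceding run of blanks identifies the symbol of a matched rule. The layout of the successor fixes the length of this run exactly, except when it expects the start symbol. In that case it requires at least 56 blanks.

*(P2) A matched test is never a predecessor.* Every predecessor immediately follows a blank, and a matched test does not.

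From a checking rule at time $k$, follow predecessors until reaching an unmatched rule or a matched start rule. This gives its *chain* $k_0<\dots<k_t=k$, with $k_i-k_{i-1}\le N$. By (P2), the chains of different matched tests are disjoint.

Call a chain *valid* if it begins with a matched start rule. By (P1), its symbols run through round zero and then through rounds $\sigma_1,\sigma_2,\dots$, possibly ending in a test. All $\beta$ terms read in a valid chain vanish.

Put $\bar y=y(k_0-1)$. In round number $l$ of a valid chain, the $i$th data slot has
$$\xi=\tfrac\eta2\,\bar y\,\gamma^l\,\chi_i(\sigma_1\cdots\sigma_l). \tag{13}$$
This follows by induction from (12). The term $3\mu$ contributes nothing, because the previous round sums to zero. The sum over $i'<i$ cancels the contributions of the earlier slots of the current round. Likewise, a test that ends a valid chain with index word $w$, necessarily nonempty, has
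$$R=\tfrac\eta2\,\bar y\,\gamma^{|w|+1}\,\ell\chi(w). \tag{14}$$

### 4. Instances with a solution

Run the layout consisting of round zero, the rounds of a solution, and $\star$. Then apply $h\ge N$ holds. By (14), the test gives $y(k)=y(k-1)$, and the holds preserve this value.

These rules use no initial value other than $y(0)$. Their product therefore maps any window of $N$ initial values to a constant window with value $\Gamma y(0)$, where $\Gamma>0$ does not depend on $h$. Its spectral radius is $\Gamma$.

### 5. Instances without a solution: one-step bounds

Let $\rho(k)=y(k)/y(k-1)$. We prove by induction on $k$ that $1\le\rho(k)\le H$, with $\rho(k)\le H/2$ at nonblank times. We also prove that
$$\rho(k)-1\ge\begin{cases}\theta^{15+t}&\text{for a test with chain }k_0,\dots,k_t,\\ \theta^{15}&\text{for any other rule except the hold.}\end{cases}\tag{15}$$

All claims are immediate for blanks, holds and fillers. For a checking rule at time $k$, the induction hypothesis gives, for $k'<k$,
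$$0\le\beta(k')\le Hy(k-1),\qquad -\eta\, y(k-1)\le\xi(k')\le y(k-1).$$
Hence $\rho(k)\le1+2\eta+H/4\le H/2$. Moreover, the negative terms of $R(k)$ have total size at most $2\eta\,y(k-1)$. It remains to prove (15), and there are three cases.

*The chain is valid.* In round zero, $|\xi|\le\eta\bar y/2$. This bound persists in later rounds, because the weights sum to less than one. So a rule other than a test has $\rho(k)\ge1+\eta/2$. For a test, use (14) with $\ell\chi(w)\ge1$, $|w|+1\le t$, $\gamma\ge1/H$ and $y(k-1)\le H^{Nt}\bar y$. This gives $\rho(k)-1\ge\frac\eta2\theta^t$. Both bounds imply (15).

*The rule is unmatched.* If a blank slot $k'$ holds a nonblank rule, then $\beta(k')\ge\frac H2y(k'-1)$. Otherwise, some data slot $k'$ holds a blank, hold or filler and immediately follows a blank. Then $\rho(k')\ge H/3$, so $\xi(k')\ge\frac H6y(k'-1)$. Since $\gamma H/6\ge\sqrt H$, in both situations
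$$R(k)\ge\sqrt H\,y(k-N)-2\eta\,y(k-1)\ge2\theta\,y(k-1). \tag{16}$$
This proves (15). It also gives $\xi(k)\ge\theta\,y(k-1)$, whether or not the rule is a test.

*The rule is matched and its chain begins with an unmatched rule.* We show that
$$R(k_i)\ge\theta^{i+1}y(k_i-1),\qquad 1\le i\le t. \tag{17}$$
The previous case gives $\xi(k_0)\ge\theta\,y(k_0-1)$. By (P2), $\xi(k_i)=R(k_i)$ for $0<i<t$. Inductively, the predecessor contributes to $R(k_i)$ at least
$$\gamma\,\theta^iH^{-N}y(k_i-1)\ge H\theta^{i+1}y(k_i-1).$$
If $i\le13$, the negative terms have total size at most $2\theta^{i+1}y(k_i-1)$, because $\eta=\theta^{14}$. So (17) follows.

If $i>13$, there are no negative terms. The rule reads at most 13 data slots, and all of them lie in the chain and have positive $\xi$. Also $\varphi=0$, since (P1) confines rules of type (I) to $i\le6$. This proves (17), and hence (15).

### 6. Instances without a solution: growth

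Suppose $\nu$ of the first $T$ rules are not holds. We give two lower bounds on $y(T)$.

First, let $D(k)=y(k)-y(k-1)$, so that $D(0)\ge1/2$. A hold multiplies $D$ by $H/3\ge\sqrt H$. Every other rule gives $D(k)\ge(\rho(k)-1)D(k-1)$. The numbers $t$ in (15) sum to at most $\nu$, because unmatched tests have $t=0$ and the chains of matched tests are disjoint. Therefore
$$y(T)\ge D(T)\ge\tfrac12H^{(T-\nu)/2}\theta^{16\nu}\ge\tfrac12H^{T/2-17N\nu}. \tag{18}$$

Second, every rule other than a hold gives $y(k)\ge\sqrt H\,y(k-N)$. This is clear for blanks and fillers. A matched rule has a blank in its layout, and an unmatched rule satisfies (16). Multiplying the ratios $y(k)/y(k-N)\ge1$ over $1\le k\le T$ gives $(H^Ny(T))^N\ge H^{\nu/2}$. That is,
$$y(T)\ge H^{\nu/(2N)-N}. \tag{19}$$

Use (18) if $\nu\le T/(70N)$, and use (19) otherwise. In both cases,
$$y(T)\ge H^{T/(140N^2)-N}=H^{-N}\lambda^{3T}.$$

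### 7. Rescaling

In every rule, multiply the coefficient of $y(k-i)$ by $\lambda^{-i}$. Take the resulting coefficient vectors as $f_1,\dots,f_m$. They still affinely span $\mathbb R^N$, and each solution $y(k)$ becomes $\lambda^{-k}y(k)$.

Parts 5 and 6 now give (b) with $c=H^{-N}$. The product in Part 4 now has spectral radius at most $\Gamma\lambda^{-h}$, which is below one for large $h$. This gives (a). ∎

## Appendix D: Proof of Theorem 3

**The system.** Set $\delta=(4m)^{-4L}$ and apply Proposition 1 with $\lambda_0=32LN/\delta$. The input matrix of (6) has columns $(1,-f_j^{\mathsf T})^{\mathsf T}$. It has full row rank, because the $f_j$ affinely span $\mathbb R^N$.

Complete this matrix to an invertible square matrix with rational rows $B'$, and add the states
$$x'(k+1)=\tfrac12x'(k)+B'u(k)+v'(k).$$
Let all noise components be independent. Give $v_0$ the standard deviation $\sigma_0=\delta/(32L\Omega)$, and give the others variance one. Let $z=x_0/\sigma_0$.

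The state matrix is stable and has rank $n-1$. A rational change of coordinates makes $B=I$ without affecting $s^*$ or $J_s$. We have $r=1$ and, by Corollary 1, $J_m=1$. We continue in the original coordinates.

**The PCP instance has a solution.** Order the actuators periodically so that the product of the $F_{j_k}^{\mathsf T}$ over one period is stable. The feedback $u_{j_k}(k)=-x_1(k)$ gives $\epsilon\equiv0$. It is stabilizing by (7), and $z(k+1)=v_0(k)/\sigma_0$. So $J_1=1$.

To emulate a given input, use the same schedule on a noiseless copy of (6). Set $\epsilon(k)$ equal to the zero-state response $x_0(k+1)$ of the given input, which is known at time $k$. This reproduces the output. Stability of $A$ and of (7) keeps all signals bounded for bounded inputs. So $s^*=1$.

**The PCP instance has no solution.** Fix $T$ and a word $j_0,\dots,j_{T-1}$. Apply these rules in reverse order in Proposition 1(b), and put
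$$\omega_t=y(T-t),\qquad \psi_t=(\omega_t,\dots,\omega_{t+N-1})^{\mathsf T}.$$
Then $\psi_t=F_{j_t}\psi_{t+1}$, and $\psi_T$ is a fixed vector. If the word lists the actuators actually used, taking $j_k=1$ when $u(k)=0$, then (7) gives the pathwise identity
$$\psi_t^{\mathsf T}\bar x(t)=\psi_T^{\mathsf T}\bar x(T)+\sum_{k=t}^{T-1}\Big(\omega_k\epsilon(k)-\psi_{k+1}^{\mathsf T}\bar v(k)\Big). \tag{20}$$

*No 1-sparse emulator exists.* Take $v=0$. Consider the fully actuated impulse at time zero that produces $x_1(1)=1$ and leaves all other states at zero. A 1-sparse input with the same output has $\epsilon(1)=1$ and $\epsilon(k)=0$ otherwise. Then (20) with $t=0$ gives
$$|\psi_T^{\mathsf T}\bar x(T)|=\omega_1\ge c\lambda^{2(T-1)}.$$
The state is unbounded, while the fully actuated state is bounded. So $s^*=2$ by Theorem 1.

It remains to bound $J_1$. Fix a stabilizing controller with 1-sparse inputs.

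*Every word has many record times.* This is the argument of Pliss's lemma [21]. Put $a_t=\log_\lambda\omega_t-(T-t)$, and call $t<T$ a *record* if $a_t\ge a_k$ for all $t\le k\le T$. Proposition 1(b) gives
$$a_T=0,\qquad a_0\ge T+\log_\lambda c,\qquad a_t-a_{t+1}\le L.$$
As $t$ decreases, the running maximum rises only at records, and by at most $L$ each time. Hence, for large $T$, every word has at least $T/(2L)$ records in $\{1,\dots,T-1\}$. At a record,
$$\omega_k\le\lambda^{-(k-t)}\omega_t\qquad\text{for all }k\ge t. \tag{21}$$
For $k>T$, this follows from the initial values of $y$.

*The noise cannot be cancelled by the choice of word.* For a fixed word, let $X_t=\psi_t^{\mathsf T}\bar x(t)/\omega_t$, where $\bar x$ is the actual closed-loop state. Given the history up to and including $u(t-1)$, the variable $X_t$ is Gaussian with variance at least one. So $|X_t|\le\delta$ has conditional probability at most $\delta$.

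Take a union bound over all words and all sets of times. The probability that some word has $|X_t|\le\delta$ at $T/(4L)$ or more of the times $1,\dots,T-1$ is at most
$$m^T\,2^T\,\delta^{T/(4L)}=2^{-T}.$$
This covers the word that the controller actually uses. For that word and large $T$,
$$\mathbb E\sum_{t\text{ record}}|X_t|\ge\frac{\delta T}{8L}. \tag{22}$$

*The output must therefore deviate.* Divide (20) by $\omega_t$, apply (21), and sum the geometric series over the records. This gives
$$\sum_{t\text{ record}}|X_t|\le\|\bar x(T)\|_1+2\sum_{k<T}|\epsilon(k)|+\frac2\lambda\sum_{k<T}\|\bar v(k)\|_1 .$$
The first term on the right has bounded mean, because the controller is stabilizing. The last has mean at most $2NT/\lambda\le\delta T/(16L)$. Together with (22), this yields
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|\epsilon(k)|\ge\frac{\delta}{32L}=\Omega\sigma_0 .$$
Finally, $\mathbb E\,z(k+1)^2=1+\mathbb E\,\epsilon(k)^2/\sigma_0^2$. The Cauchy–Schwarz inequality gives $J_1\ge\Omega^2\ge\Omega$.

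An algorithm that distinguished the two cases would therefore decide the PCP with seven pairs, which is impossible. ∎
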